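# Matching error bounds for quasi-solutions in $L^\infty$ of elliptic inverse source problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-solutions (Ivanov regularization) over balls of $L^\infty(\Omega)$, $\Omega\subset\mathbb R^d$, are known to converge weakly\*. We determine how far this can be improved if the forward operator satisfies $A^*A=L^{-m/2}$, where $m>d$ and $L$ has Gaussian heat kernel bounds. This includes the elliptic inverse source problem for $d\le3$. If the radius exceeds the norm of the true solution by a fixed factor, we bound the error in $L^s(\Omega)$, $1\le s<\infty$, from above and below by the same functional of the noise, which does not involve the true solution. For noise with a fixed profile and vanishing amplitude, we compute the limit of the $L^2$ error, also under the discrepancy principle, and thereby characterize strong convergence. Examples show that the upper bound is not uniform as the factor tends to one, and that it fails for periodic convolutions whose singular values decrease faster than every power.

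## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $Y$ be a real Hilbert space, and let $A:L^2(\Omega)\to Y$ be linear, bounded, and injective. We wish to recover $u^\dagger\in L^\infty(\Omega)$ from data $y=Au^\dagger+\eta$ with noise $\eta\in Y$. Writing $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, the *quasi-solution* [9] with radius $\rho>0$ is the unique minimizer $u_\rho(y)$ of
$$\min_{u\in M_\rho}\|Au-y\|_Y,\qquad M_\rho:=\{u:\|u\|_\infty\le\rho\}.$$
Our main example is the *model problem* of Clason and Klassen [4]. There $\Omega$ is a Lipschitz domain, $d\le3$, $Y=L^2(\Omega)$, and $A=(-\Delta+c)^{-1}$ with Neumann conditions and $c>0$.

It is shown in [4, Sec. 3] that $u_\rho(y)$ depends weakly\* continuously on $y$. It is also shown that the quasi-solutions converge weakly\* to $u^\dagger$ for vanishing noise if the radii are bounded with limit inferior at least $\|u^\dagger\|_\infty$. This covers the discrepancy principle $\delta\le\|Au_\rho(y)-y\|_Y\le\tau\delta$, where $\|\eta\|_Y\le\delta$ and $\tau>1$, whose radii tend to $\|u^\dagger\|_\infty$.

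Here we ask when the convergence is strong, and how fast it then is. The answer is given in terms of
$$K_s(\rho,\eta):=\inf_{v\in L^\infty(\Omega)}\Big(\|v\|_s+\rho\,\big|\{A^*(\eta-Av)\ne0\}\big|^{1/s}\Big),\qquad 1\le s<\infty. \tag{1}$$
This quantity is small if $A^*\eta$ coincides, outside a small set, with $A^*Av$ for a small $v$. For the operators in Assumption 2.1, which include the model problem, we prove the following.

- If $\|u^\dagger\|_\infty\le\theta\rho$ with a fixed $\theta<1$, then $\|u_\rho(y)-u^\dagger\|_s$ is comparable to $K_s(\rho,\eta)$, uniformly in $u^\dagger$, $\rho$, and $\eta$ (Theorem 3.1). In this regime no source condition on $u^\dagger$ is needed, and none can improve the order of the error.
- Let the noise be $\delta\eta$ with $\eta$ fixed and $\delta\to0$, and let the radii tend to $\bar\rho\ge\|u^\dagger\|_\infty$. Then the squared $L^2$ error tends to $\int_{\Omega\setminus\Omega_\eta}(\bar\rho^2-|u^\dagger|^2)$, where the set $\Omega_\eta$ is determined by $\eta$ and $A$ (Theorem 3.3).
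- For the model problem with fixed $\rho>\|u^\dagger\|_\infty$, we give explicit profiles with exact $L^1$ rate $\delta^{\mu}$ for each $\mu\in(2/5,1)$. Some are discontinuous or unbounded. In contrast, there is a profile in $C^{1,\alpha}$ for all $\alpha<1$ for which strong convergence fails (Propositions 3.4 and 3.6).

We briefly compare with earlier work. Rates for quasi-solutions in Hilbert scales are given in [13]. For pointwise bounds, [4, 10] prove weak\* convergence and rates in Bregman distances, and [10] also treats a negative Sobolev norm; related methods are studied in [8, 11]. Norm estimates under pointwise bounds are available for Tikhonov regularization with source and active set conditions [5, 18]. It is classical that weak convergence becomes strong where the limit attains the bound [17]. Our results concern the rest of the domain, where we know of no earlier two-sided estimate.

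The main difficulty is to bound the measure of the support of the adjoint state. In second-order obstacle problems, the support can be controlled by the maximum principle, as in [2] and in the theory of partial balayage [7]. The optimality system of the model problem is of fourth order, so this tool is lost. Compactness of the support for higher-order differential equations was proved by energy methods in [1], but we need a bound that is linear in the $L^1$ norm of the data and covers nonlocal operators.

Our bound shows that quasi-solutions produce Calderón–Zygmund decompositions. This complements [12], where such decompositions are used to construct stable *near*-minimizers of distance functionals. Functionals that involve the measure of a support, such as (1), go back to [15].

Section 2 contains the support estimate. Section 3 derives the error bounds, the characterization of strong convergence, and the rates. Section 4 gives two examples that limit further improvement.

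## 2 A support estimate for the adjoint state

By convexity, $u\in M_\rho$ equals $u_\rho(y)$ if and only if the *adjoint state* $p:=A^*(y-Au)$ satisfies
$$up=\rho|p|\quad\text{almost everywhere.} \tag{2}$$
In particular, $|u|=\rho$ on $\{p\neq0\}$. Except in Proposition 4.1, we work in the following setting.

**Assumption 2.1.** The operator $A$ has dense range, and $G:=A^*A=L^{-m/2}$, where

(i) $m>d$ is a real number;

(ii) $L$ is self-adjoint on $L^2(\Omega)$ with $L\ge c_0>0$;

(iii) for all $t>0$, the operator $e^{-tL}$ has a kernel whose modulus is at most $C_0t^{-d/2}\exp(-|x-z|^2/(C_0t))$.

The model problem satisfies this with $L=-\Delta+c$ and $m=4$. More generally, one may take $A=L^{-m/4}$ with any $m>d$ and $L=-\operatorname{div}(a\nabla)+c$. Here $a$ is bounded, measurable, symmetric, and uniformly elliptic, and Dirichlet or Neumann conditions are imposed on a Lipschitz domain [6, Sec. 3.2].

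The formula $G=\Gamma(m/2)^{-1}\int_0^\infty t^{m/2-1}e^{-tL}\,dt$ shows that $G$ has a bounded kernel. Hence $A$ is compact and extends to a bounded operator from $L^1(\Omega)$ to $Y$, and $A^*:Y\to L^\infty(\Omega)$ is bounded.

We extend functions by zero outside $\Omega$ and set
$$k_r(x):=r^{-d}(1+|x|/r)^{-M},\qquad M:=d+2m+3.$$

**Lemma 2.2.** *If $a$ is a nonnegative integer or $a\ge M/2$, the kernel of $(r^2L)^ae^{-r^2L}$ is bounded in modulus by $Ck_r(x-z)$ for all $r>0$.*

*Proof.* For integer $a$, the kernel of $(tL)^ae^{-tL}$ again satisfies a bound of the form (iii); see [14, Thm. 6.17]. Otherwise, choose an integer $j\ge a+1$ and write
$$(tL)^ae^{-tL}=\frac{t^a}{\Gamma(j-a)}\int_0^\infty\sigma^{j-a-1}L^je^{-(t+\sigma)L}\,d\sigma.$$
The kernel is then bounded by
$$Ct^a\int_t^\infty\sigma^{-a-1-d/2}e^{-|x-z|^2/(C\sigma)}\,d\sigma\le Ct^a(t+|x-z|^2)^{-a-d/2}.\qquad\square$$

Fix an integer $n\ge M+m$, let $\gamma:=(n-1)!\,2^{-n-1}$, and define
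$$V_r:=(r^2L)^{n/2-m/4}e^{-r^2L},\qquad U_r:=(r^2L)^{m/2}V_r,\qquad W_r:=\gamma^{-1}U_rV_r.$$
The spectral theorem gives Calderón's reproducing formula: the operators
$$\Phi_\lambda:=\int_\lambda^\infty W_r\,\frac{dr}r=\sum_{j=0}^{n-1}\frac1{j!}(2\lambda^2L)^je^{-2\lambda^2L}$$
tend strongly to the identity as $\lambda\to0$. By Lemma 2.2, the kernels of
$$U_r,\quad V_r,\quad \Phi_r,\quad r^mL^{m/2}W_r,\quad r^{-m}GW_r$$
are all bounded by $Ck_r(x-z)$.

We can now prove the estimate on which the paper rests. For $G=(-\Delta+c)^{-1}$, one would test the equation for $q$ with $\operatorname{sign}q$. We test instead with $q/\ell^m$, where $\ell$ is a slowly varying length scale adapted to $q$, similar in spirit to Peetre's maximal function [16].

**Proposition 2.3.** *For each $\kappa\in(0,1)$ there is a constant $C=C(\kappa,d,m,C_0)$ with the following property. Let $g,h\in L^2(\Omega)$ with $h\ge0$, and let $q:=Gg$. Assume that*
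$$|g|\le2+h,\qquad qg\le(h-\kappa)|q|\qquad\text{almost everywhere.} \tag{3}$$
*Then*
$$\int_{\{q\ne0\}}\zeta+\int_\Omega\zeta|g|\le C\int_\Omega\zeta h \tag{4}$$
*holds in each of the following cases:*

*(i) $\zeta\equiv1$;*

*(ii) $\zeta$ is Lipschitz with $\inf\zeta>0$, $h\le3$, and $\|q\|_\infty$ is below a positive threshold depending only on $\zeta,\kappa,d,m,C_0$.*

*Proof.* From $q=\Phi_\lambda q+\int_0^\lambda GW_rg\,\frac{dr}r$ we obtain
$$|q(x)|\le C(k_\lambda*|q|)(x)+C\int_0^\lambda r^m(k_r*|g|)(x)\,\frac{dr}r. \tag{5}$$
After setting $q=0$ on a null set, (5) holds for all $x\in\Omega$ and all rational $\lambda>0$, and $|q|\le\|q\|_\infty$ everywhere.

Let $\varepsilon\in(0,\frac12]$; it will be fixed in Step 2. For $x\in\Omega$, with $\sup\emptyset:=0$, define the bounded functions
$$\begin{aligned}
\varrho(x)&:=\sup\Big\{r>0:\int_{B_r(x)}h>3|B_r|\Big\},\\
b(x)&:=\max\big\{(|q(x)|/\varepsilon)^{1/m},\,\varrho(x)\big\},\\
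\ell(x)&:=\sup_{z\in\Omega}\big(b(z)-\varepsilon|x-z|\big).
\end{aligned}$$
Then $\ell\ge b$, and for all $x,z\in\Omega$,
$$|q|\le\varepsilon\ell^m,\qquad|\ell(x)-\ell(z)|\le\varepsilon|x-z|,\qquad \ell(z)|\zeta(x)-\zeta(z)|\le\varepsilon\zeta(z)|x-z|. \tag{6}$$
The last inequality is trivial in case (i). In case (ii) we have $\varrho=0$ and thus $\ell\le(\|q\|_\infty/\varepsilon)^{1/m}$, so it holds if $\|q\|_\infty$ is small enough.

Let $O:=\{\ell>0\}$, which contains $\{q\ne0\}$. For $x\in O$, put $B(x):=\Omega\cap B_{\ell(x)}(x)$. By (6), on $B(x)$ both $\ell$ and $\zeta$ lie between $\frac12$ and $\frac32$ times their values at $x$. Moreover,
$$(k_r*|g|)(x)\le C+\int_{B(x)}k_r(x-z)h(z)\,dz\qquad(x\in O,\ r>0). \tag{7}$$
Indeed, $h$ has mean at most $3$ on each ball about $x$ of radius at least $\ell(x)$. By the layer cake formula, the part of $(k_r*h)(x)$ that comes from outside $B(x)$ is therefore at most $3\|k_r\|_{L^1(\mathbb R^d)}$.

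Set $\omega:=\zeta\ell^{-m}$ on $O$ and $\omega:=0$ elsewhere. Then $\omega|q|\le\varepsilon\zeta$, so
$$I:=\int_\Omega\omega|q|\qquad\text{and}\qquad H:=\int_\Omega\zeta h$$
are finite. Until $\varepsilon$ is fixed, all constants are independent of it.

*Step 1: coarse scales.* Let $T(x):=\int_{\ell(x)}^\infty|W_rg(x)|\,\frac{dr}r$. Since $|W_rg|=|L^{m/2}W_rq|\le Cr^{-m}k_r*|q|$, integration in $r$ gives
$$T(x)\le C\int_O\frac{|q(z)|\,dz}{(\ell(x)+|x-z|)^{d+m}}\le C\int_O\frac{|q(z)|\,dz}{(\ell(z)+|x-z|)^{d+m}}.$$
We multiply by $\zeta(x)\le\zeta(z)(1+|x-z|/\ell(z))$ and integrate in $x$. Because $m>1$, this yields
$$\int_\Omega\zeta T\le CI. \tag{8}$$

*Step 2: $I\le CH$.* Put $\ell_r:=\max\{\ell,r\}$, $\omega_r:=\zeta\ell_r^{-m}$, and
$$E_r:=U_r(\omega_rq)-\omega_rU_rq.$$
Since $U_r$ is self-adjoint and $U_rq=r^mV_rg$, we have
$$\langle\omega q,W_rg\rangle=\langle(\omega-\omega_r)q,W_rg\rangle+\frac{r^m}{\gamma}\int_\Omega\omega_r|V_rg|^2+\frac1\gamma\langle E_r,V_rg\rangle. \tag{9}$$
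We integrate this with respect to $dr/r$. The middle term is nonnegative. The function $(\omega-\omega_r)q$ vanishes where $r\le\ell$ and is bounded in modulus by $\varepsilon\zeta$. By (8), the first term thus contributes at most $C\varepsilon I$ in modulus.

For the last term, write $\Lambda:=1+|x-z|/r$. The ratio $\ell_r(x)/\ell_r(z)$ lies in $[\Lambda^{-1},\Lambda]$. Hence (6) and the mean value theorem give
$$|\omega_r(x)-\omega_r(z)|\le C\varepsilon\Lambda^{m+2}\frac r{\ell(z)}\,\omega_r(z)\qquad(x\in\Omega,\ z\in O). \tag{10}$$
Together with the kernel bound for $U_r$ and $m>1$, this implies
$$\int_0^\infty\|E_r\|_1\frac{dr}r\le C\varepsilon\int_O\frac{\zeta|q|}{\ell}\int_0^\infty\ell_r^{-m}\,dr\,dz\le C\varepsilon I. \tag{11}$$

If $r\ge\ell(x)$, then $|q(z)|\le(\Lambda r)^m$ for all $z$, and so
$$|V_rg(x)|=r^{-m}|U_rq(x)|\le C.$$
If $r<\ell(x)$, we bound $|V_rg(x)|$ by means of (7). In this case, (10) with $x$ and $z$ interchanged and the inequality $|q(z)|\le(\Lambda\ell(x))^m$ also give
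$$|E_r(x)|\le C\zeta(x)\frac r{\ell(x)}\int k_r(x-z)\Lambda^{2m+2}\,dz\le C\zeta(x)\frac r{\ell(x)}.$$
Combining these bounds with (11), we find
$$\begin{aligned}
\int_0^\infty|\langle E_r,V_rg\rangle|\frac{dr}r
&\le C\varepsilon I+C\int_O\frac{\zeta(x)}{\ell(x)}\int_0^{\ell(x)}\!\!\int_{B(x)}k_r(x-z)h(z)\,dz\,dr\,dx\\
&\le C\varepsilon I+C\int_O\frac{\zeta(z)h(z)}{\ell(z)}\int_0^{2\ell(z)}dr\,dz\\
&\le C\varepsilon I+CH.
\end{aligned}$$
The reproducing formula and (9) now bound $\langle\omega q,g\rangle$ from below, while (3) bounds it from above:
$$-C_1\varepsilon I-C_1H\le\int_\Omega\omega qg\le-\kappa I+\varepsilon H.$$
We fix $\varepsilon:=\min\{\frac12,\kappa/(2C_1)\}$ and obtain $I\le CH$. From here on, constants may depend on $\kappa$.

*Step 3: $\int_O\zeta\le C(I+H)$.* Call $z\in O$ a *contact point* if $\ell(z)\le2b(z)$. We claim that every contact point satisfies
$$\ell(z)^d\le C\int_{B(z)}\big(|q|\ell^{-m}+h\big). \tag{12}$$
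Write $\ell_0:=\ell(z)$. If $b(z)=\varrho(z)$, then $\int_{B(z)}h\ge3|B_{\ell_0/2}|$, and (12) follows.

Otherwise, $|q(z)|\ge\varepsilon(\ell_0/2)^m$. We use (5) at $z$ with $\lambda\le\ell_0$. Outside $B(z)$ we have $|q(x)|\le(2|x-z|)^m$. For $r\le\ell_0$, inequality (7) and $\int_{B(z)}h\le3|B_{\ell_0}|$ give $(k_r*|g|)(z)\le C(\ell_0/r)^d$. Therefore
$$\varepsilon(\ell_0/2)^m\le C\lambda^{-d}\int_{B(z)}|q|+C\ell_0^m\Big[(\lambda/\ell_0)^{M-d}+(\lambda/\ell_0)^{m-d}\Big].$$
Since $m>d$, the last term is absorbed by choosing a rational $\lambda\in[c_1\ell_0,2c_1\ell_0]$ with a small constant $c_1$. This gives $\ell_0^{m+d}\le C\int_{B(z)}|q|$ and proves (12).

Given $x\in O$, choose $z$ with $b(z)-\varepsilon|x-z|>\ell(x)/2$. Then
$$\ell(z)\le\ell(x)+\varepsilon|x-z|\le2b(z)\qquad\text{and}\qquad|x-z|<\ell(z)/\varepsilon.$$
The balls $B_{\ell(z)/\varepsilon}(z)$ about contact points therefore cover $O$. By Vitali's lemma there is a disjoint subfamily, with centers $z_j$, whose fivefold dilates cover $O$. On the $j$th dilate, $\zeta\le6\zeta(z_j)$ by (6). The sets $B(z_j)$ are disjoint, so (12) yields
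$$\int_O\zeta\le C\sum_j\zeta(z_j)\ell(z_j)^d\le C(I+H).$$

*Step 4: conclusion.* Steps 2 and 3 give $\int_O\zeta\le CH$, and then (3) gives $\int_O\zeta|g|\le CH$. Outside $O$ we have $|\Phi_\lambda g|\le T$ for every $\lambda$, and hence $|g|\le T$ almost everywhere. By (8), $\int_{\Omega\setminus O}\zeta|g|\le CH$. $\square$

## 3 Error bounds and strong convergence

### 3.1 Matching upper and lower bounds

The support estimate shows that the quasi-solution solves the nonconvex problem (1) up to a constant factor.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $1\le s<\infty$ and $\theta\in(0,1)$. There is a constant $C=C(s,\theta,d,m,C_0)$ such that for all $\rho>0$, $u^\dagger\in M_{\theta\rho}$, and $\eta\in Y$,*
$$\frac{1-\theta}2\,K_s(\rho,\eta)\le\|u_\rho(Au^\dagger+\eta)-u^\dagger\|_s\le C\,K_s(\rho,\eta).$$

*Proof.* Let $u$ be the quasi-solution and $p$ its adjoint state. On $\{p\ne0\}$ we have $|u-u^\dagger|\ge(1-\theta)\rho$, so
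$$\rho\,|\{p\ne0\}|^{1/s}\le(1-\theta)^{-1}\|u-u^\dagger\|_s. \tag{13}$$
For $v=u-u^\dagger$ we have $A^*(\eta-Av)=p$. This choice in (1) proves the lower bound.

For the upper bound, we may scale so that $\rho=1$. Let $v\in L^\infty(\Omega)$ be arbitrary, and put $S:=\{A^*(\eta-Av)\ne0\}$ and $\kappa:=(1-\theta)/2$. Split $v=v'+v''$ with $v':=v\mathbf 1_{\{|v|\le\kappa\}}$, and set
$$g:=u^\dagger+v-u,\qquad q:=Gg,\qquad h:=|v''|+2\cdot\mathbf 1_S.$$
Since $|u^\dagger+v'|\le1-\kappa$, we have $|g|\le2-\kappa+|v''|$. This gives the first inequality in (3) everywhere and the second one on $S$. Outside $S$ we have $q=p$, and (2) yields
$$qg=(u^\dagger+v)q-|q|\le(|v''|-\kappa)|q|.$$
Proposition 2.3 (i) thus gives $\|g\|_1\le C\|h\|_1$. As $|u^\dagger+v'-u|\le2$, it follows that
$$\|u^\dagger+v'-u\|_s^s\le2^{s-1}\|g-v''\|_1\le C\|h\|_1\le C\big(\kappa^{1-s}\|v\|_s^s+|S|\big).$$
We add $\|v'\|_s\le\|v\|_s$ to the $s$th root of this estimate and take the infimum over $v$. $\square$

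The theorem has a consequence for exact data from sources that violate the bound, including unbounded ones.

**Corollary 3.2.** *Let $1\le s<\infty$, $f\in L^s(\Omega)$, and $\rho>0$. Then $u:=u_\rho(Af)$ and its adjoint state $p=G(f-u)$ satisfy*
$$\|u-f\|_s+\rho\,|\{p\ne0\}|^{1/s}\le C\,\big\|(|f|-\rho/2)_+\big\|_s,$$
*with $C$ independent of $f$ and $\rho$.*

*Proof.* If $f$ is bounded, let $u^\dagger$ be its truncation at $\pm\rho/2$ and let $\eta:=A(f-u^\dagger)$. Then $K_s(\rho,\eta)\le\|f-u^\dagger\|_s$, and Theorem 3.1 and (13) apply.

In general, approximate $f$ by its truncations $f_j$. Then $Af_j\to Af$, so the quasi-solutions converge weakly\*. Since $A$ is compact, the adjoint states converge in $L^\infty(\Omega)$. The left-hand side is lower semicontinuous under these limits. $\square$

For $s=1$, this is a decomposition of Calderón–Zygmund type at height $\rho$. The good part $u$ is bounded by $\rho$ and satisfies $\|u\|_1\le C\|f\|_1$. The bad part $f-u$ has a potential that vanishes outside a set of measure $C\|f\|_1/\rho$. For the model problem with $f\in L^2(\Omega)$, we have $p\in H^4_{\rm loc}(\Omega)$ and $L^2p=f-u$. Hence $u=f$ almost everywhere outside that set.

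### 3.2 Convergence for a fixed noise profile

We next drop the gap between $\rho$ and $\|u^\dagger\|_\infty$, so as to include the discrepancy principle. For $\eta\in Y$, let $\Omega_\eta$ be the essential union of the sets
$$Z(v):=\{A^*\eta=Gv\},\qquad v\in L^\infty(\Omega).$$
That is, $\Omega_\eta$ is a countable union of such sets which contains every $Z(v)$ up to a null set.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $u^\dagger\in L^\infty(\Omega)$ and $\eta\in Y$. Let $0<\delta_j\to0$ and $0<\rho_j\to\bar\rho\in[\|u^\dagger\|_\infty,\infty)$. Then $u_j:=u_{\rho_j}(Au^\dagger+\delta_j\eta)$ satisfies*
$$\lim_{j\to\infty}\|u_j-u^\dagger\|_2^2=\int_{\Omega\setminus\Omega_\eta}\big(\bar\rho^2-|u^\dagger|^2\big).$$
*In particular, for $1\le s<\infty$ we have $u_j\to u^\dagger$ in $L^s(\Omega)$ if and only if $|u^\dagger|=\bar\rho$ almost everywhere outside $\Omega_\eta$.*

*Proof.* We may assume $\bar\rho>0$. By [4, Sec. 3.2], $u_j\rightharpoonup^*u^\dagger$. For every measurable $F\subset\Omega$, this gives
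$$\int_F|u_j-u^\dagger|^2=\int_F\big(|u_j|^2-|u^\dagger|^2\big)+o(1). \tag{14}$$
The zero set of the adjoint state $p_j$ is $Z((u_j-u^\dagger)/\delta_j)$. Hence $|u_j|=\rho_j$ almost everywhere outside $\Omega_\eta$, and (14) yields the asserted contribution of $\Omega\setminus\Omega_\eta$. Since $|u_j|\le\rho_j$, it also yields strong convergence on $\{|u^\dagger|=\bar\rho\}$.

The remainder of $\Omega_\eta$ is a countable union of sets
$$F=Z(v)\cap\{|u^\dagger|\le(1-2\kappa)\bar\rho\},\qquad\kappa\in(0,\tfrac12).$$
As the $u_j$ are uniformly bounded, it suffices to prove convergence in $L^1(F)$ for each of these. Put
$$g_j:=(u^\dagger+\delta_jv-u_j)/\rho_j,\qquad q_j:=Gg_j,\qquad h:=3\cdot\mathbf 1_{\Omega\setminus F}.$$
For large $j$ we have $|g_j|\le\frac52$ on $\Omega$ and $|u^\dagger+\delta_jv|\le(1-\kappa)\rho_j$ on $F$. Moreover, $p_j=\rho_jq_j$ on $F$. Hence (3) holds by (2). Since $A$ is compact, $\|q_j\|_\infty\le C\|Ag_j\|_Y\to0$.

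Proposition 2.3 (ii) now gives
$$\limsup_{j\to\infty}\int_\Omega\zeta|g_j|\le C\int_{\Omega\setminus F}\zeta$$
for every Lipschitz $\zeta$ with $\inf\zeta>0$, where $C$ does not depend on $\zeta$. Letting $\zeta\to\mathbf 1_F$ in $L^1(\Omega)$ shows that $g_j\to0$ in $L^1(F)$. $\square$

For the model problem, $\Omega_\eta$ is the essential union of the sets
$$\{A\eta=w\},\qquad w\in C_c^4(\Omega). \tag{15}$$
Indeed, such a set equals $Z(L^2w)$. Conversely, $Gv\in H^4_{\rm loc}(\Omega)$, and every function in this space agrees locally with a $C^4$ function outside a set of arbitrarily small measure [3].

By the same result and interior regularity, $\Omega_\eta$ has full measure whenever $\eta\in L^2(\Omega)$ is locally $H^2$ outside a closed null set. For all such profiles, for example those that are constant on the cells of a mesh, the discrepancy principle converges in $L^s(\Omega)$, $s<\infty$, for every $u^\dagger\neq0$. Continuous differentiability of the profile, on the other hand, is not enough.

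For the examples in this section, assume $0\in\Omega$. Fix a cube $Q=(-a,a)^d$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $2Q$. We write $\Delta_r^5$ for the fifth forward difference with step $r$ in the variable $x_1$.

**Proposition 3.4.** *For the model problem there is a profile $\eta\in\bigcap_{\alpha<1}C^{1,\alpha}(\overline\Omega)$ with $|\Omega_\eta\cap Q|=0$. For this profile, the limit in Theorem 3.3 is positive unless $|u^\dagger|=\bar\rho$ almost everywhere on $Q$.*

*Proof.* With $b_k:=2^{k^2}$, let
$$\varphi(x):=\chi(x)\sum_{k\ge1}k\,b_k^{-4}\cos(b_kx_1),\qquad\eta:=L\varphi.$$
Then $\varphi\in C^{3,\alpha}$ for all $\alpha<1$, and $A\eta=\varphi$. For $r=\pi/b_k$ and large $k$, we have on $Q$
$$b_k^4\,\Delta_r^5\varphi(x)=-32k\cos(b_kx_1)+O(1),$$
because $\sum_{j<k}jb_j/b_k$ and $\sum_{j>k}j(b_k/b_j)^4$ are bounded.

Suppose that $\varphi$ agrees with some $w\in C^4_c(\Omega)$ on a set $F\subset Q$ of positive measure. By continuity of translations in $L^1$, for large $k$ all six points of the difference lie in $F$ for $x$ in a set of measure at least $|F|/2$. On this set $|\Delta_r^5\varphi|\le Cr^4$, and thus $|\cos(b_kx_1)|\le C/k$. But this inequality holds only on a subset of $Q$ of measure $O(1/k)$, a contradiction. The claim follows from (15). $\square$

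### 3.3 Convergence rates

We now fix $\rho>\|u^\dagger\|_\infty$ and a profile $\eta$, and consider
$$e_s(\delta):=\|u_\rho(Au^\dagger+\delta\eta)-u^\dagger\|_s\qquad\text{as }\delta\to0.$$
We first identify the best possible rate and the profiles that attain it.

**Proposition 3.5.** *Under Assumption 2.1, $e_1(\delta)=O(\delta)$ if and only if there is an $N\geq 0$ with*
$$|\langle\eta,w\rangle_Y|\le N\|A^*w\|_\infty\qquad\text{for all }w\in Y. \tag{16}$$
*Moreover, $\liminf_{\delta\to0}e_1(\delta)/\delta>0$ unless $\eta=0$.*

*Proof.* By the Hahn–Banach theorem, (16) implies that $\eta$ is a limit of elements $Av$ with $v\in L^\infty(\Omega)$ and $\|v\|_1\le N$. For these, $K_1(\rho,\delta Av)\le N\delta$. Theorem 3.1 and weak\* stability give $e_1(\delta)\le CN\delta$.

Conversely, let $e_1(\delta_j)\le N\delta_j$ for some $\delta_j\to0$. Denote the quasi-solutions by $u_j$ and put $v_j:=(u_j-u^\dagger)/\delta_j$. Minimality gives $\|\eta-Av_j\|_Y\le\|\eta\|_Y$. The functions $A^*(\eta-Av_j)$ are therefore uniformly bounded. By (13), they vanish outside sets of measure $O(\delta_j)$, so they tend to zero in $L^2(\Omega)$. Since $A$ has dense range, $Av_j\rightharpoonup\eta$, and $\|v_j\|_1\le N$ gives (16). If $N$ can be taken arbitrarily small, then $\eta=0$. $\square$

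For the model problem,
$$\langle\eta,w\rangle=\int_\Omega\nabla\eta\cdot\nabla Aw+c\,\eta\, Aw\qquad\text{if }\eta\in H^1(\Omega).$$
Integration by parts on each element shows that continuous piecewise linear functions on a finite triangulation of a polyhedral domain satisfy (16). Other singularities produce a whole scale of rates.

**Proposition 3.6.** *Consider the model problem. Let $1\le s<\infty$ and $-\frac12<\beta<2-\frac1s$, and let $\eta:=L\varphi$ with $\varphi(x):=\chi(x)(x_1)_+^{2+\beta}$. Then for every $u^\dagger\in L^\infty(\Omega)$ and $\rho>\|u^\dagger\|_\infty$ there is a $C$ such that for all small $\delta$,*
$$C^{-1}\delta^{\frac1{s(2-\beta)}}\le e_s(\delta)\le C\,\delta^{\frac1{s(2-\beta)}}.$$

*Proof.* The function $\varphi\in H^2(\Omega)$ has compact support, so $A\eta=\varphi$. Put $r:=\delta^{1/(2-\beta)}$. By Theorem 3.1, we have to show that $K_s(\rho,\delta\eta)$ is comparable to $r^{1/s}$.

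Let $\psi$ be smooth with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$, and take $v:=\delta L^2(\psi(x_1/r)\varphi)$. Then $Gv=\delta\varphi$ outside a set of measure $Cr$. Furthermore, $|v|\le C\delta x_1^{\beta-2}\mathbf 1_{\{x_1\ge r\}}$. Since $s(2-\beta)>1$, we obtain $\|v\|_s\le Cr^{1/s}$, and hence the upper bound.

For the lower bound, we use that for small $r$ and all $v\in L^\infty(\Omega)$,
$$\|\Delta_r^5Gv\|_{L^s(Q)}\le Cr^4\|v\|_s. \tag{17}$$
To see this, let $\mathcal G$ be the convolution kernel of $(c-\Delta)^{-2}$ on $\mathbb R^d$. The Dirac measure belongs to $B^0_{1,\infty}$, so $\mathcal G\in B^4_{1,\infty}$ and $\|\Delta_r^5\mathcal G\|_{L^1(\mathbb R^d)}\le Cr^4$; see [16, Secs. 2.3.8 and 2.5.12]. Young's inequality gives (17) for $\mathcal G*v$. The remainder $Gv-\mathcal G*v$ is annihilated by $(c-\Delta)^2$ in $\Omega$ and has $L^1$ norm at most $C\|v\|_1$. By interior estimates, its fifth derivatives on $2Q$ are bounded by $C\|v\|_1$.

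Now let $v$ be arbitrary, and put
$$S:=\{Gv\ne\delta\varphi\},\qquad P:=Q\cap\{-\tfrac92r<x_1<-4r\}.$$
The measure of $P$ is a fixed multiple of $r$, and on $P$ we have $\delta|\Delta_r^5\varphi|\ge\delta(r/2)^{2+\beta}=2^{-2-\beta}r^4$. If $|S|\ge|P|/12$, the second term in (1) is at least $C^{-1}r^{1/s}$. Otherwise, on at least half of $P$ none of the six points of the difference lies in $S$. There $\Delta_r^5Gv=\delta\Delta_r^5\varphi$, and (17) gives $\|v\|_s\ge C^{-1}r^{1/s}$. $\square$

The profile in Proposition 3.6 has a singularity of the type $(x_1)_+^\beta$. A jump ($\beta=0$) thus gives the exact $L^1$ rate $\delta^{1/2}$, and a kink ($\beta=1$) gives the exact $L^2$ rate $\delta^{1/2}$.

**Remark 3.7.** These rates do not require knowledge of $\|u^\dagger\|_\infty$. Let $u^\dagger\ne0$, normalize $\|\eta\|_Y\le1$, and take *twice* the radius given by the discrepancy principle. These radii tend to $2\|u^\dagger\|_\infty$, so Theorem 3.1 applies with $\theta=\frac23$ for small $\delta$. The proofs of Propositions 3.5 and 3.6 then carry over unchanged.

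## 4 Counterexamples

### 4.1 Infinitely smoothing operators

The order $m$ in Theorem 3.1 may be arbitrarily large, but the theorem does not extend to infinite order. Let $\Omega=(0,\pi)$ and $Y=L^2(\Omega)$, and define $A$ by
$$A\cos(k\,\cdot)=a_k\cos(k\,\cdot),\qquad a_0\ge a_1\ge\dots>0.$$
Assumption 2.1 holds for $a_k=(1+k^2)^{-m/4}$ with $m>1$.

**Proposition 4.1.** *Assume that $\inf_ka_{2k}/a_k=0$, as is the case if $a_k$ decays faster than every power of $k$. Then for each $\varepsilon\in(0,1)$ there is a $v$ with $\|v\|_\infty\le2$ and $\|v\|_1\le\varepsilon$ such that $|u_1(Av)|=1$ outside a set of measure $\varepsilon$. Consequently, the upper bound of Theorem 3.1 fails for every $s$, already for $u^\dagger=0$.*

*Proof.* We identify functions on $\Omega$ with even $2\pi$-periodic functions, and denote by $P_N$ the orthogonal projection onto the frequencies $0,\dots,N$. Let $f:=2\cdot\mathbf 1_{(0,\varepsilon/2)}$. Since $f\notin M_1$ and $M_1$ is weakly\* compact, there are $N\geq1$ and $\sigma>0$ with
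$$\|P_N(f-u)\|_2\ge\sigma\qquad\text{for all }u\in M_1.$$

Take $v:=f(k\,\cdot)$, which has the same distribution as $f$. Averaging over the translations by multiples of $2\pi/k$ is an orthogonal projection. It commutes with $A$, fixes $v$, and maps $M_1$ into itself. By uniqueness it therefore fixes the quasi-solution, so $u_1(Av)=\tilde u_k(k\,\cdot)$ for some $\tilde u_k\in M_1$.

The adjoint state is $\tilde p_k(k\,\cdot)$, where $\tilde p_k$ is obtained by multiplying the $j$th cosine coefficient of $f-\tilde u_k$ by $a_{jk}^2$. Hence
$$\|\tilde p_k\|_2\ge\sigma a_{Nk}^2,\qquad\|\tilde p_k-P_{4N}\tilde p_k\|_2\le3\sqrt\pi\,a_{4Nk}^2.$$
For $i\ge N$ and $k=\lfloor i/N\rfloor$ we have $a_{4Nk}/a_{Nk}\le a_{2i}/a_i$. Along a suitable sequence of $k$, the functions $\tilde p_k/\|\tilde p_k\|_2$ thus converge in $L^2(\Omega)$ to a nonzero trigonometric polynomial. This polynomial has finitely many zeros, so $|\{\tilde p_k=0\}|\to0$. The first claim now follows from (2).

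Finally, $K_s(1,Av)\le\|v\|_s\to0$ as $\varepsilon\to0$, whereas $\|u_1(Av)\|_s\ge(\pi-\varepsilon)^{1/s}$. $\square$

### 4.2 Radii close to the norm of the source

The second example shows the role of the conditions $\theta<1$ and $s<\infty$.

**Proposition 4.2.** *Consider the model problem on $\Omega=B_2(0)$ with $f:=\mathbf 1_{B_1(0)}$. For all $\rho<1$ close to $1$, there is an $R\in(1,2)$ with $R-1\ge C^{-1}(1-\rho)^{1/2}$ such that $|u_\rho(Af)|=\rho$ almost everywhere on $\{1<|x|<R\}$.*

*Proof.* By uniqueness, $u:=u_\rho(Af)$ and its adjoint state $p$ are radial. Since $p\in H^4_{\rm loc}(\Omega)$, its radial profile is $C^3$ on $(0,2)$. Theorem 3.3 with $\eta=0$ gives $u\to f$ in $L^2(\Omega)$ as $\rho\to1$. For $\rho$ close to $1$, the profile therefore vanishes on a subset of $(1,2)$ of positive measure.

Let $R'\in(1,2)$ be a non-isolated zero. By Rolle's theorem, the first three derivatives of the profile vanish at $R'$. Hence $p\mathbf 1_{B_{R'}}$ is a compactly supported $H^4$ function with
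$$L^2(p\mathbf 1_{B_{R'}})=f-u\mathbf 1_{B_{R'}}.$$
Thus $u\mathbf 1_{B_{R'}}$ satisfies (2) and must equal $u$. Let $R$ be the infimum of all such $R'$. Then $u$ and $p$ vanish for $|x|>R$. The zeros of the profile in $(1,R)$ are isolated, so $|u|=\rho$ almost everywhere on that shell.

It remains to estimate $R$. Let $J_c(x)>0$ be the mean of $e^{\sqrt c\,x\cdot\xi}$ over all unit vectors $\xi$, so that $(c-\Delta)J_c=0$. Choose $\alpha\in\mathbb R$ such that the radial function $\psi:=\alpha J_c-\partial_cJ_c$ vanishes on $\partial B_1$. Then $(c-\Delta)\psi=J_c$. Hence $(c-\Delta)^2\psi=0$, and $\psi>0$ in $B_1$ by the maximum principle.

Now $p$ has compact support, $f-u\ge1-\rho$ in $B_1$, and $|\psi|\le C(R-1)$ on the shell. Therefore
$$0=\int_\Omega(f-u)\psi\ge(1-\rho)\int_{B_1}\psi-C(R-1)^2.\qquad\square$$

This has three consequences.

- Since $\|u_\rho(Af)-f\|_\infty\ge\rho$, the convergence in Theorem 3.3 does not extend to $s=\infty$, even for exact data.
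- In Theorem 3.1, take $\rho=\theta$, $u^\dagger=\theta^2f$, and $\eta=(1-\theta^2)Af$. Then $K_s\le C(1-\theta)$, while the error is at least $C^{-1}(1-\theta)^{1/(2s)}$. The constant in the upper bound must thus blow up as $\theta\to1$.
- Apply the discrepancy principle with level $\delta$ to the exact data $Af$. Then $\delta\le(1-\rho)\|Af\|_2$, so the $L^1$ error is at least $C^{-1}\delta^{1/2}$. The doubled radius of Remark 3.7 recovers $f$ exactly for small $\delta$.

## 5 Conclusion

Under Assumption 2.1, and with a fixed gap between the radius and the norm of the true solution, the $L^s$ error of the quasi-solution is determined up to constants by the noise and the radius. Without a gap, and for a fixed noise profile, weak\* convergence improves to strong convergence precisely on $\Omega_\eta$ and on the set where the true solution attains the limiting bound. These statements concern individual noise elements. Proposition 3.4 shows that a small norm in $Y$ does not by itself guarantee a small error.

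Several questions remain open. We have not treated orders $m\le d$, and the optimal dependence of the constant on $\theta$ is unknown. For the operators of Section 4.1, the upper bound holds for the power laws considered there and requires $\inf_k a_{2k}/a_k>0$, but we do not know whether this condition is sufficient. A version of Proposition 2.3 for finite element discretizations, uniform in the mesh size, would also be of interest.
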